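# On approximating complex quadratic optimization problems without positive semidefiniteness

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a Hermitian form $z^HQz$ over vectors whose entries are $k$th roots of unity, where $k\ge3$. So, Zhang and Ye gave an approximation algorithm with ratio $\alpha_k=(k\sin(\pi/k))^2/(4\pi)$ for positive semidefinite $Q$. For every even $k$ and every Hermitian $Q$, we give a randomized polynomial-time algorithm whose expected value is at least $\alpha_kv^{\max}+(1-\alpha_k)v^{\min}$, where $v^{\max}$ and $v^{\min}$ are the largest and smallest feasible values. In particular, the ratio $\alpha_k$ requires only that the objective be nonnegative on the feasible set. For odd $k$ the same bound holds when the minimum is taken over $2k$th roots of unity. With the minimum taken over the feasible set, we obtain the constant $\alpha_k-1/(3k^2)$ for odd $k$, and $\alpha_3-\varepsilon$ when $k=3$ and $Q$ is real. This gives a $0.537$-approximation for MAX-3-CUT with signed weights whenever no tripartition has negative weight. For Hermitian $Q$, no constant above $\alpha_k$ is achievable for any $k\ge3$ unless NP = RP.

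**Keywords** Hermitian quadratic functions · Complex semidefinite programming · Differential approximation · Online gradient method

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27 · 68W25

## 1 Introduction

Many approximation algorithms solve a semidefinite program (SDP) and round its solution with a Gaussian vector, following Goemans and Williamson [8]. Their guarantees usually rest on a sign condition on the data, such as nonnegative edge weights or a positive semidefinite objective matrix. This paper asks how much of that condition is needed for the problem

$$
\begin{array}{ll}\text{maximize}& q(z)=z^HQz\\ \text{subject to}& z\in\Omega_k^n,\end{array}\tag{1}
$$

where $Q\in\mathbb C^{n\times n}$ is Hermitian, $k\ge3$, $\omega=e^{2\pi i/k}$ and $\Omega_k=\{1,\omega,\dots,\omega^{k-1}\}$. The case $k=3$ contains MAX-3-CUT [9]. We write $v_m^{\max}$ and $v_m^{\min}$ for the maximum and minimum of $q$ on $\Omega_m^n$.

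So, Zhang and Ye [17, Theorem 1], using a method of Alon and Naor [1], proved that (1) can be approximated within

$$\alpha_k=\frac{(k\sin(\pi/k))^2}{4\pi}$$

if $Q\succeq0$. Zhang and Huang [19] obtained the same ratio. Its binary and continuous counterparts are $2/\pi$ [16] and $\pi/4$ [2]. Later work on those two cases added terms that vanish as $n$ grows [3, 7, 11], and showed that the two constants are NP-hard to improve [4]. When the objective may take both signs, the known ratio is of order $1/\log n$ [5, 12, 15].

A constant guarantee for arbitrary $Q$ is possible if quality is measured from the worst feasible value. An algorithm has *differential ratio* $\beta$ if its output $\tilde z$ satisfies

$$\mathrm E[q(\tilde z)]\ge\beta\,v_k^{\max}+(1-\beta)\,v_k^{\min}.\tag{2}$$

Equivalently, it is a $\beta$-approximation whenever $q\ge0$ on the feasible set. Nesterov [16] and Ye [18] proved bounds of this kind for real problems, and their argument carries over to (1). If $w^+$ and $w^-$ are the largest and smallest values of the relaxation, the analysis in [17] gives

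$$\mathrm E[q(\tilde z)]\ge\alpha_kw^++(1-\alpha_k)w^-,\qquad v_k^{\min}\le\alpha_kw^-+(1-\alpha_k)w^+.$$

Eliminating $w^-$ yields $\beta=2-1/\alpha_k$. The closest later work that we know is the symmetric Grothendieck inequality of Friedland and Lim [6], which treats arbitrary $Q$ in the binary and continuous cases. In the continuous case, Haagerup [10] showed that the inverse of the correlation function of the rounding has only one positive coefficient, and a differential ratio of $\pi/4$ follows from this. For finite alphabets that sign pattern fails already at $k=4$, where the inverse is a sine.

Our main result, Theorem 1, gives differential ratio $\alpha_k$ for every even $k\ge4$. For odd $k$ it gives (2) with $\beta=\alpha_k$ and $v_{2k}^{\min}$ in place of $v_k^{\min}$. A positive semidefinite form is nonnegative everywhere, so Theorem 1 contains the approximation theorem of [17] for every $k\ge3$. Our benchmark is the true optimum, rather than the SDP value. Proposition 1, an adaptation of the reduction of Briët, Regev and Saket [4], shows that $\alpha_k$ cannot be increased unless NP = RP.

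For odd $k$, Theorem 2 gives differential ratio $\alpha_k-1/(3k^2)$, and $\alpha_3-\varepsilon$ when $k=3$ and $Q$ is real. We do not close the remaining gap for odd $k$. The constants, to three decimals, are as follows.

| $k$ | 3 | 3, real $Q$ | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $2-1/\alpha_k$ | 0.138 | 0.138 | 0.429 | 0.545 | 0.604 | 0.659 |
| This paper | 0.500 | 0.537 | 0.637 | 0.674 | 0.716 | 0.746 |
| $\alpha_k$ | 0.537 | 0.537 | 0.637 | 0.687 | 0.716 | 0.746 |

We keep the rounding of [9, 17, 19] and change the matrix that is rounded. Rounding $Z$ produces the second-moment matrix $\alpha_kZ+R$. The analysis in [17] uses $R\succeq0$, which is where $Q\succeq0$ enters. We show instead that $R=A\circ Z+B\circ\overline Z$, where $\circ$ is the entrywise product and, for even $k$, both $A$ and $B$ are nonnegative combinations of matrices $yy^H$ with $y$ feasible. The feasible set is a group. Hence, if $Z$ is replaced by an optimal rank-one matrix while $A$ and $B$ are held fixed, the remainder becomes a combination of feasible solutions and is controlled by $v_k^{\min}$. The online gradient method of Zinkevich [20] finds matrices $Z$ for which this replacement costs almost nothing. Steering by an auxiliary objective is in the spirit of non-oblivious local search [13].

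Section 2 presents the algorithm and reduces its analysis to such a decomposition. Section 3 proves Theorem 1 and the matching hardness. Section 4 treats odd $k$ and MAX-3-CUT, and Section 5 lists open questions.

## 2 Complex quadratic optimization over roots of unity

Write $\alpha=\alpha_k$, and note that $1/2<\alpha<\pi/4$. For Hermitian matrices put $X\bullet Y=\operatorname{tr}(XY)$. Let $J$ be the all-ones matrix, and let

$$\mathcal E=\{Z\in\mathbb C^{n\times n}:Z\succeq0,\ Z_{11}=\dots=Z_{nn}=1\}$$

be the feasible set of the standard relaxation. Scalar functions are applied to matrices entrywise.

Let $\mathcal C_m$ be the convex cone generated by the matrices $yy^H$ with $y\in\Omega_m^n$. It is closed, contains $J$, and is preserved by conjugation and by entrywise products. Each $C\in\mathcal C_m$ has a constant diagonal, whose value we call the *mass* $\langle C\rangle$. Mass is additive and multiplicative, it bounds the modulus of every entry, and

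$$\langle C\rangle\,v_m^{\min}\le Q\bullet C\le\langle C\rangle\,v_m^{\max}.\tag{3}$$

To *round* $Z\in\mathcal E$, draw a circular complex Gaussian vector $g$ with $\mathrm E[gg^H]=Z$, and replace each entry $g_r$ by the nearest point $f_k(g_r)$ of $\Omega_k$. For a circular pair $g,g'$ of standard complex Gaussians with $\mathrm E[g\overline{g'}]=w$, let

$$F_{k,\ell}(w)=\mathrm E\big[f_k(g)^\ell\,\overline{f_k(g')}^{\,\ell}\big],\qquad F=F_{k,1}.$$

Then $F_{k,\ell}(Z)$ lies in $\mathcal C_k$ and has mass 1. The rounded vector has expected objective value $Q\bullet F(Z)$.

For $|w|\le1$ and $j\in\mathbb Z_k$, put

$$x_j=\operatorname{Re}(\omega^{-j}w),\qquad\varphi_j=\arcsin x_j,\qquad\psi_j=\psi(x_j)=\pi\varphi_j+\varphi_j^2,$$

where $\psi(x)=\arccos^2(-x)-\pi^2/4$. For a sequence $(h_j)$ let $\hat h_\ell=\frac1k\sum_j\omega^{j\ell}h_j$, so that $h_j=\sum_\ell\omega^{-j\ell}\hat h_\ell$. The transform of a product is the convolution of the transforms. Since $2x_j=\omega^{-j}w+\omega^j\bar w$, we have

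$$2\,\widehat{(xh)}_\ell=w\,\hat h_{\ell-1}+\bar w\,\hat h_{\ell+1}.\tag{4}$$

The following formula is due to Goemans and Williamson [9] for $k=3$ and to Zhang and Huang [19] in general. We include a short proof.

**Lemma 1** *For $\ell\not\equiv0\pmod k$ we have $F_{k,\ell}=\dfrac{k^2\sin^2(\pi\ell/k)}{2\pi^2}\,\hat\psi_\ell$. In particular, $F=(2\alpha/\pi)\hat\psi_1$.*

*Proof* By continuity we may assume $|w|<1$. Put $x(t)=\operatorname{Re}(e^{-it}w)$. In polar coordinates, the angle $t=\arg g-\arg g'$ has density

$$p(t)=\frac{2(1-|w|^2)}{\pi}\int_0^\infty\!\!\int_0^\infty rs\,e^{-r^2-s^2+2rs\,x(t)}\,dr\,ds.$$

Without the factor $rs$, the double integral equals $\arccos(-x)/(2\sqrt{1-x^2})=\psi'(x)/4$. Differentiating in $x$ and using $(1-x^2)\psi''-x\psi'=2$, we get

$$p(t)=\frac{1-|w|^2}{4\pi}\,\psi''(x(t))=\frac1{4\pi}\Big(2-\frac{d^2}{dt^2}\psi(x(t))\Big).$$

Given $t$, the angle $\arg g'$ is uniform. So the conditional probability that $f_k(g)\overline{f_k(g')}=\omega^j$ is the hat function of $t$ with height 1, centre $2\pi j/k$ and half-width $2\pi/k$. Integrating by parts twice shows that the unconditional probability is

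$$\frac1k+\frac{k}{8\pi^2}\,(2\psi_j-\psi_{j-1}-\psi_{j+1}).$$

Multiply by $\omega^{j\ell}$ and sum over $j$. □

The algorithm takes a tolerance $\varepsilon>0$ and two functions $a,b$ on the closed unit disk, chosen later, that satisfy

$$F(w)=\alpha w+a(w)\,w+b(w)\,\bar w.\tag{5}$$

**Algorithm**

*Step 1.* Set the diagonal of $Q$ to zero, which shifts $q$ by a constant on all unimodular vectors. If now $Q=0$, return any feasible point. Otherwise put $Z_1=I$, $L=\lceil n^2/\varepsilon^2\rceil$ and $\lambda=n/(2\|Q\|_F\sqrt L)$.

*Step 2.* For $t=1,\dots,L$, form
$$G_t=\alpha Q+Q\circ\overline{a(Z_t)}+\overline Q\circ b(Z_t),$$
and let $Z_{t+1}$ be the point of $\mathcal E$ nearest to $Z_t+\lambda G_t$ in the Frobenius norm.

*Step 3.* Round each of $Z_1,\dots,Z_L$, and return the best vector $\tilde z$ obtained.

Each projection is an SDP, and our functions $a,b$ have closed forms with $O(k)$ terms. As usual, we treat solving an SDP, evaluating elementary functions and sampling Gaussians as polynomial-time operations. Each choice of $\varepsilon$ below leaves room for inverse-polynomial numerical error.

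**Lemma 2** *Let $m$ be a multiple of $k$, and let $\rho\ge0$ and $0\le\eta\le1/2$. Suppose that (5) holds, and that for every iterate $Z$ we can write*

$$a(Z)=\rho J+A^+-A^-,\qquad b(Z)=B^+-B^-$$

*with $A^+,B^+\in\mathcal C_m$, $A^-,B^-\in\mathcal C_k$ and $\langle A^-\rangle+\langle B^-\rangle\le\eta$. Then*

$$\mathrm E[q(\tilde z)]\ge\beta v_k^{\max}+(1-\beta)v_m^{\min},\qquad\text{where }\beta=\alpha+\rho-\eta-\varepsilon.$$

*Proof* The claim is unchanged by adding a constant to $q$, so assume that $Q$ has zero diagonal. For every Hermitian $X$,

$$G_t\bullet X=Q\bullet\big(\alpha X+a(Z_t)\circ X+b(Z_t)\circ\overline X\big).\tag{6}$$

By (5), $G_t\bullet Z_t=Q\bullet F(Z_t)$, which is the expected value of rounding $Z_t$.

Fix $t$ and put $\eta'=\langle A^-\rangle+\langle B^-\rangle$. Evaluating (5) at $w=1$ gives

$$\langle A^+\rangle+\langle B^+\rangle=1-\alpha-\rho+\eta'.$$

Thus $\alpha+|a|+|b|\le1+2\eta'\le2$ at every entry of $Z_t$, and $\|G_t\|_F\le2\|Q\|_F$.

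Let $z^*$ be optimal for (1), and put $X=z^*z^{*H}$. The matrices $A^+\circ X$ and $B^+\circ\overline X$ lie in $\mathcal C_m$, while $A^-\circ X$ and $B^-\circ\overline X$ lie in $\mathcal C_k$. By (3) and (6),

$$
\begin{aligned}
G_t\bullet X&\ge(\alpha+\rho-\eta')v_k^{\max}+(1-\alpha-\rho+\eta')v_m^{\min}\\
&\ge(\beta+\varepsilon)v_k^{\max}+(1-\beta-\varepsilon)v_m^{\min}.
\end{aligned}\tag{7}
$$

We now use the argument of [20]. Projection onto $\mathcal E$ does not increase the distance to $X$, so

$$\|Z_{t+1}-X\|_F^2\le\|Z_t-X\|_F^2-2\lambda\,G_t\bullet(X-Z_t)+4\lambda^2\|Q\|_F^2.$$

Summing over $t$ and using $\|Z_1-X\|_F\le n$ gives

$$\frac1L\sum_{t=1}^LG_t\bullet(X-Z_t)\le\frac{2n\|Q\|_F}{\sqrt L}\le2\varepsilon\|Q\|_F.\tag{8}$$

Finally, since $k\ge3$, the monomials $\bar y_ry_s$ with $r\ne s$ are distinct nontrivial characters of $\Omega_k^n$. Hence $q(y)$ has variance $\|Q\|_F^2$ for uniform $y\in\Omega_k^n$. It follows that

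$$2\|Q\|_F\le v_k^{\max}-v_k^{\min}\le v_k^{\max}-v_m^{\min}.$$

The best of the $L$ rounded vectors is at least as good as their average, so (7) and (8) prove the lemma. □

## 3 Discrete problems where Q is an arbitrary Hermitian matrix

Let $K=k$ if $k$ is even and $K=2k$ if $k$ is odd. Put $\xi=e^{2\pi i/K}$ and

$$\Phi_p(w)=\frac1K\sum_{j\in\mathbb Z_K}\xi^{jp}\arcsin\operatorname{Re}(\xi^{-j}w),\qquad p\in\mathbb Z_K.$$

Replacing $j$ by $j+K/2$ changes the sign of the arcsine and preserves its square. Therefore $\Phi_p=0$ for even $p$. For odd $p$, the square drops out of Lemma 1 applied with $K$ in place of $k$, and we get

$$\Phi_p=\frac{2\pi}{K^2\sin^2(\pi p/K)}\,F_{K,p}.\tag{9}$$

**Lemma 3** *Let $h$ be a power series with nonnegative coefficients that converges at $\pi/2$, and put $h_j=h(\varphi_j)$. Then $\hat h_\ell(Z)\in\mathcal C_K$ for all $\ell$ and all $Z\in\mathcal E$.*

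*Proof* Fourier inversion gives $\varphi_j=\sum_{p\in\mathbb Z_K}\omega^{-jp}\Phi_p$. Hence

$$\widehat{(\varphi^r)}_\ell=\sum_{p_1+\dots+p_r\equiv\ell\ (\mathrm{mod}\ k)}\Phi_{p_1}\cdots\Phi_{p_r}.\tag{10}$$

By (9), each $\Phi_p(Z)$ lies in $\mathcal C_K$, and their masses add up to $\arcsin1=\pi/2$. So (10), evaluated at $Z$, is a member of $\mathcal C_K$ of mass at most $(\pi/2)^r$. Sum over $r$ and use that the cone is closed. □

The next lemma supplies the small surplus that pays for the tolerance $\varepsilon$.

**Lemma 4** *If $C\in\mathcal C_K$ has mass 1, then $C\circ\overline C-J/n^2\in\mathcal C_K$.*

*Proof* By Carathéodory's theorem, $C=\sum_r\theta_ry_ry_r^H$ is a convex combination of at most $n^2$ generators. Then

$$C\circ\overline C=\sum_{r,s}\theta_r\theta_s\,(y_r\circ\bar y_s)(y_r\circ\bar y_s)^H.$$

The terms with $r=s$ add up to $(\sum_r\theta_r^2)J$, and $\sum_r\theta_r^2\ge1/n^2$. □

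We can now prove the main result.

**Theorem 1** *Let $k\ge3$, and let $K=k$ for even $k$ and $K=2k$ for odd $k$. There is a randomized algorithm, with running time polynomial in $k$ and the input size, that for every Hermitian $Q$ returns $\tilde z\in\Omega_k^n$ with*

$$\mathrm E[\tilde z^HQ\tilde z]\ge\alpha_kv_k^{\max}+(1-\alpha_k)v_K^{\min}.$$

*In particular, it is an $\alpha_k$-approximation algorithm for (1) whenever $z^HQz\ge0$ on $\Omega_K^n$.*

*Proof* Define

$$h(\varphi)=\Big(1+\frac\varphi\pi\Big)\frac{\varphi}{\sin\varphi}=\Big(1+\frac\varphi\pi\Big)\prod_{r\ge1}\Big(1-\frac{\varphi^2}{r^2\pi^2}\Big)^{-1}=1+\frac\varphi\pi+\frac{\varphi^2}6+\cdots.$$

This series has nonnegative coefficients and radius of convergence $\pi$. With $h_j=h(\varphi_j)$ we have $\psi_j=\pi x_jh_j$. Lemma 1 and (4) give

$$F(w)=2\alpha\,\widehat{(xh)}_1=\alpha\,(w\,\hat h_0+\bar w\,\hat h_2).$$

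Thus (5) holds with $a=\alpha(\hat h_0-1)$ and $b=\alpha\hat h_2$. Lemma 3, applied to $h-1$ and to $h$, shows that $a(Z)$ and $b(Z)$ lie in $\mathcal C_K$ for every $Z\in\mathcal E$.

Among the terms (10) that make up $a$ are those with $r=2$ and $(p_1,p_2)=(1,-1)$ or $(-1,1)$. By (9) they contribute

$$\frac\alpha3|\Phi_1|^2=\frac\alpha3\,\Phi_1(1)^2\,|F_{K,1}|^2,\qquad\text{where }\ \frac\alpha3\,\Phi_1(1)^2\ge\frac16\cdot\frac4{\pi^2}>\frac1{15}.$$

Lemma 4 now gives $a(Z)-\rho J\in\mathcal C_K$ for $\rho=1/(15n^2)$. Apply Lemma 2 with $m=K$, $\eta=0$ and $\varepsilon=\rho/2$. The algorithm performs $O(n^6)$ iterations. □

Next we show that the constant in Theorem 1 is best possible. We use the following result of Briët, Regev and Saket [4, Theorem 3.1], in the form established by their reduction (Section 3.1 and Lemmas 3.2 and 3.3 of [4]).

*Let $0<\tau<1$. Suppose that each $\mathbb C^d$ carries a norm $\|\cdot\|_*\le\|\cdot\|_2$ in which the standard basis vectors have length 1. Suppose also that for every $\varepsilon>0$ there is $\delta>0$, independent of $d$, such that $\|u\|_*>(\tau+\varepsilon)\|u\|_2$ implies $\|u\|_4>\delta\|u\|_2$. Then for every $\varepsilon>0$ there is a $d$ for which the following is NP-hard. Given a finite set $V$ and a subspace $\mathcal H\subseteq(\mathbb C^d)^V$ defined by integer linear equations, distinguish between two cases:*

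*(i) some $(u_v)\in\mathcal H$ consists of standard basis vectors;*

*(ii) every $(u_v)\in\mathcal H$ satisfies $\mathrm E_v\|u_v\|_*\le(\tau+\varepsilon)(\mathrm E_v\|u_v\|_2^2)^{1/2}$, where $v$ is uniform in $V$.*

**Proposition 1** *For fixed $k\ge3$ and $\varepsilon>0$, it is NP-hard to approximate (1) within $\alpha_k+\varepsilon$, even for $Q\succeq0$. Consequently, unless NP = RP, the constant in Theorem 1 cannot be increased, and no randomized polynomial-time algorithm has a fixed differential ratio above $\alpha_k$.*

*Proof* Let $H(w)=\max_j\operatorname{Re}(\omega^{-j}w)$. This function is sublinear, and $\cos(\pi/k)|w|\le H(w)\le|w|$. For $y$ uniform in $\Omega_k^d$, define

$$\|u\|_*=\max_{\theta\in\mathbb R}\ \mathrm E\,H\Big(e^{i\theta}\sum_ru_ry_r\Big).$$

This is a complex norm, it is at most $\|u\|_2$, and it equals 1 on the standard basis.

Since $k\ge3$, we have $\mathrm Ey_r=\mathrm Ey_r^2=0$. Along any sequence of Euclidean unit vectors with $\|u\|_4\to0$, Lindeberg's theorem shows that $\sum_ru_ry_r$ converges in distribution to a standard complex Gaussian $g$. Second moments are bounded, and the phase $e^{i\theta}$ can be absorbed into $u$. Hence

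$$\|u\|_*\longrightarrow\mathrm E\,H(g)=\frac{\sqrt\pi}2\cdot\frac k\pi\sin\frac\pi k=\sqrt\alpha.$$

The quoted result therefore applies with $\tau=\sqrt\alpha$.

Index the variables of (1) by $V\times\Omega_k^d$, so that $n=|V|k^d$, and give this set the uniform probability measure. The map $(Uu)(v,y)=\sum_ru_{v,r}y_r$ is an isometry of $\mathcal H$ into $L_2(V\times\Omega_k^d)$. Let $Q$ be $1/n$ times the orthogonal projector onto $U\mathcal H$. Then $q\le1$ on $\Omega_k^n$.

In case (i), the vector $Uu$ is feasible and has value 1. In case (ii), every feasible $z$ satisfies

$$\sqrt{q(z)}=\max_u\operatorname{Re}\mathrm E[(Uu)\bar z]\le\max_u\mathrm E\,H(Uu)\le\max_u\mathrm E_v\|u_v\|_*\le\sqrt\alpha+\varepsilon,$$

where $u$ ranges over the unit sphere of $\mathcal H$. The matrix $Q$ can be replaced by a rational positive semidefinite approximation with negligible error. As $\varepsilon$ is arbitrary, the first assertion follows. The second follows because $v_k^{\min}\ge v_K^{\min}\ge0$ on these instances. □

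## 4 Discrete problems where k is odd

For odd $k$, the matrices built in Section 3 involve $2k$th roots of unity, which are not feasible. By Lemma 1, the matrices $\hat\psi_\ell(Z)$ with $\ell\ne0$ do lie in $\mathcal C_k$. The only missing component is

$$c(w)=\hat\psi_0=\frac1k\sum_j\psi_j.$$

We first show that $c(Z)$ is close to $\mathcal C_k$ up to a multiple of $J$. We then construct a second pair $a,b$ in which $c$ enters with a small weight and multiples of $J$ do no harm.

At $w=1$ we have $\varphi_j=\pi/2-2\pi|j|/k$ for $|j|\le(k-1)/2$. Summing gives

$$\widehat{(\varphi^2)}_0(1)=\frac{\pi^2}{12}+\frac{\pi^2}{6k^2},\qquad c(1)=\frac{\pi^2}{12}+\frac{2\pi^2}{3k^2}.\tag{11}$$

**Lemma 5** *Let $k=3$ and let $Z\in\mathcal E$ be real. Then $c(1)J-c(Z)$ is the matrix of distances between $n$ points of a Euclidean space.*

*Proof* Put $\Psi(x)=\arccos^2(-x)$. For real $w$,

$$D(w):=3\big(c(1)-c(w)\big)=\frac{11\pi^2}9-\Psi(w)-2\Psi(-w/2).$$

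Lemma 3 implies $|c(w)|\le c(1)$, so $D\ge0$ on $[-1,1]$. Write $D(w)^2=D(0)^2-\sum_{N\ge1}d_Nw^N$. It suffices to show that every $d_N$ is nonnegative. Indeed, since $D(1)=0$, we then have $D(w)^2=\sum_Nd_N(1-w^N)$ on $[-1,1]$. Each entrywise power of $Z$ is a Gram matrix of unit vectors, so $D(Z)\circ D(Z)$ is a matrix of squared Euclidean distances.

The function $\Psi$ is analytic off $[1,\infty)$ and grows like $\log^2|x|$. It satisfies $\Psi(\cosh\tau\pm i0)=(\pi\pm i\tau)^2$ and $\Psi(-\cosh\tau)=-\tau^2$. Put $\chi=2\pi^2/9$. For $s\ge1$ write $s=\cosh\tau$, and for $s\ge2$ also write $s=2\cosh\nu$ and $P=\tau^2+2\nu^2$. Cauchy's formula along the cuts $[1,\infty)$ and $(-\infty,-2]$ gives

$$d_N=4\int_1^\infty\big(W_+(s)+(-1)^NW_-(s)\big)\,s^{-N-1}\,ds,$$

where

$$W_+=\tau\big(\chi+\tau^2-2\Psi(-s/2)\big),\qquad W_-=\begin{cases}0,&s<2,\\ 2\nu\,(P-7\chi/2),&s\ge2.\end{cases}$$

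We have $W_+\ge0$ because $\Psi(-s/2)\le\Psi(-1/2)=\chi/2$. For $s\ge2$ we have $W_+=\tau(\chi+P)$.

*Even $N$.* Let $s\ge2$. The derivative of $\tau^2-\nu^2$ with respect to $\log s$ is $2\tau\coth\tau-2\nu\coth\nu>0$. Hence $\tau^2-\nu^2\ge\operatorname{arccosh}^22>1.7$, so that $\tau>1.3$ and $P>1.7+3\nu^2$. It follows that

$$W_++W_-=(\tau+2\nu)P+\chi(\tau-7\nu)\ge5-12\nu+3.9\nu^2+6\nu^3.$$

The minimum of this cubic on $\nu\ge0$ exceeds $0.4$. Thus $d_N\ge0$.

*Odd $N$.* Put $W=W_+-W_-$. Then $W(s)<0$ exactly when $s\ge2$ and

$$\frac{2\nu/\tau-1}{1+7\nu/\tau}\,P>\chi.$$

As $s$ grows, $\tau-\nu$ decreases and $\tau$ increases. So $\nu/\tau$, the displayed fraction and $P$ all increase, and the set where $W<0$ is a half-line $(s_1,\infty)$. Therefore $W(s)s^{-N-1}\ge s_1^{1-N}W(s)s^{-2}$ for all $s\ge1$, which gives $d_N\ge s_1^{1-N}d_1$. Finally $d_1=0$, because $D'(0)=0$. □

**Lemma 6** *Let $k\ge3$ be odd and $Z\in\mathcal E$. There are $s_0\ge0$ and $C^+,C^-\in\mathcal C_k$ such that*

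$$c(Z)+s_0J=C^+-C^-,\qquad\langle C^-\rangle\le3.02/k^2.$$

*If $k=3$ and $Z$ is real, one can take $C^-=0$.*

*Proof* For every sign vector $\sigma\in\{\pm1\}^n$,

$$\tfrac12(J+\sigma\sigma^T)\in\mathcal C_k.\tag{12}$$

To see this, assign two independent uniform roots of unity to the two level sets of $\sigma$ and take second moments.

We have $c=\pi\Phi_k+\widehat{(\varphi^2)}_0$ by (10). By (9), $\Phi_k(Z)$ is a nonnegative combination of matrices $\sigma\sigma^T$. So (12) puts $\pi\Phi_k(Z)+s_0J$ in $\mathcal C_k$ for some $s_0\ge0$.

By Lemma 3, $\widehat{(\varphi^2)}_0(Z)\in\mathcal C_{2k}$. Given $y\in\Omega_{2k}^n$, put $y'_r=y_r^{k+1}$, so that $y'\in\Omega_k^n$, and let $\theta=\pi/(2k)$. The $r$th entry of $y\cos\theta\pm iy'\sin\theta$ is $e^{\pm i\theta}y_r$ if $y_r^k=1$, and $e^{\pm i\theta}\xi^{\mp1}y_r$ if $y_r^k=-1$. Thus these two vectors lie in $e^{\pm i\theta}\Omega_k^n$. Adding their outer products shows that

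$$yy^H+\tan^2\theta\;y'y'^H\in\mathcal C_k.$$

This gives the decomposition with $\langle C^-\rangle=\tan^2\theta\cdot\widehat{(\varphi^2)}_0(1)$. By (11), $k^2\langle C^-\rangle$ decreases with $k$, and at $k=3$ it equals $11\pi^2/36<3.02$.

For the last assertion, recall that a finite Euclidean distance matrix is a nonnegative combination of cut matrices $\frac12(J-\sigma\sigma^T)$: project onto a Gaussian direction and integrate over thresholds. Now apply Lemma 5 and (12). □

To define the new pair $a,b$, let $\kappa_r=\pi^2r(r+1)$ and

$$\Gamma(s)=\frac{-s}{\pi\cos\sqrt{\pi^2/4+s}}=\prod_{r\ge1}\Big(1-\frac s{\kappa_r}\Big)^{-1}.$$

The second expression comes from the product formula for the cosine. Put

$$\Gamma_1(s)=\frac{\Gamma(s)-1}{s}=\int_0^1\Gamma'(ts)\,dt,$$

$$T(s,u)=\frac{\Gamma(s+u)}{\Gamma(s)}-1=\prod_{r\ge1}\Big(1-\frac u{\kappa_r-s}\Big)^{-1}-1.$$

For every $s_0\ge0$, the functions $\Gamma_1$ and $T$ are power series in $s+s_0$ and $u$ with nonnegative coefficients. These series converge for $s\ge-s_0$, $u\ge0$ and $s+u<\kappa_1=2\pi^2$.

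Let

$$u_j=\psi_j-c=\sum_{\ell\ne0}\omega^{-j\ell}\hat\psi_\ell,\tag{13}$$

and let $\hat T_\ell(w;s)$ be the transform of the sequence $T(s,u_j)$. Define

$$a(w;s)=\alpha\hat T_0+\frac\pi2F\,\Gamma_1(s)\,\hat T_{-1},\qquad b(w;s)=\alpha\hat T_2+\frac\pi2F\,\Gamma_1(s)\,\hat T_1.$$

**Lemma 7** *The functions $a(w)=a(w;c(w))$ and $b(w)=b(w;c(w))$ satisfy (5).*

*Proof* Since $x_j=-\cos\sqrt{\pi^2/4+\psi_j}$, we have $\psi_j=\pi x_j\Gamma(c+u_j)$. With $T_j=T(c,u_j)$, this reads $\psi_j/\Gamma(c)=\pi x_j(1+T_j)$. Take the transforms of order 0 and 1, and use $\hat x_0=0$, $\hat x_1=w/2$ and Lemma 1. We obtain

$$\frac c{\Gamma(c)}=\pi\,\widehat{(xT)}_0,\qquad\frac F{\Gamma(c)}=\alpha w+2\alpha\,\widehat{(xT)}_1.$$

Since $F=F/\Gamma(c)+F\,\Gamma_1(c)\,c/\Gamma(c)$, it follows that

$$F=\alpha w+2\alpha\,\widehat{(xT)}_1+\pi F\,\Gamma_1(c)\,\widehat{(xT)}_0.$$

Now apply (4). □

**Theorem 2** *(a) For odd $k\ge3$ and arbitrary Hermitian $Q$, there is a randomized algorithm for (1) with differential ratio $\alpha_k-1/(3k^2)$. Its running time is polynomial in $k$ and the input size.*

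*(b) For $k=3$, arbitrary real symmetric $Q$ and any $\varepsilon>0$, there is a randomized algorithm for (1) with differential ratio $27/(16\pi)-\varepsilon$. Its running time is polynomial in $1/\varepsilon$ and the input size.*

*Proof* Use the pair $a,b$ of Lemma 7. Fix an iterate $Z$, take $s_0$ and $C^\pm$ from Lemma 6, and put $\delta=\langle C^-\rangle$.

By (13) and Lemma 1, the transform of any power of $(u_j)$, evaluated at $Z$, lies in $\mathcal C_k$. Hence $a(Z;s)$ and $b(Z;s)$ are power series in $s+s_0$ with coefficients in $\mathcal C_k$. Substitute $C^+-C^-$ for $s+s_0$ and expand, using entrywise products. Collect the terms with an odd number of factors $C^-$ into $A^-$ and $B^-$, and the remaining terms into $A^+$ and $B^+$.

Put $\mu(s)=a(1;s)+b(1;s)$ and $u=u_0(1)=3\pi^2/4-c(1)$. For $c(1)\le s\le c(1)+2\delta$, (11) and Lemma 6 give

$$\pi^2/12\le s\le2.23,\qquad s+u\le8.08<2\pi^2.$$

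The masses of all the terms therefore have the finite sum $\mu(c(1)+2\delta)$, and the expansion converges absolutely. We obtain $a(Z)=A^+-A^-$ and $b(Z)=B^+-B^-$, with all four matrices in $\mathcal C_k$, and

$$\langle A^-\rangle+\langle B^-\rangle=\tfrac12\big(\mu(c(1)+2\delta)-\mu(c(1))\big).\tag{14}$$

In case (b), every iterate is real. Indeed, $a$ and $b$ are real on the real axis, and the projection onto $\mathcal E$ commutes with conjugation. So we may take $\delta=0$, and Lemma 2 applies with $m=3$ and $\rho=\eta=0$.

For case (a) we bound $\mu'$ on the interval above. The closed form of $\Gamma$ gives

$$\Gamma(8.08)<2.6,\qquad\Gamma_1(2.23)<0.12,\qquad\Gamma_1'(2.23)<0.01,$$

and all three functions are increasing. Also $\sum_r1/\kappa_r=1/\pi^2$, so $\Gamma(s)\ge1+s/\pi^2\ge13/12$. Hence $T(s,u)\le1.4$. Using $\sum_r\kappa_r^{-2}=(\pi^2/3-3)/\pi^4$, we get

$$
\partial_sT(s,u)=(1+T)\sum_r\Big(\frac1{\kappa_r-s-u}-\frac1{\kappa_r-s}\Big)
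\le2.4\cdot\frac{8.08}{1-8.08/\kappa_1}\sum_r\kappa_r^{-2}<0.1.
$$

The numbers $\hat T_\ell(1;s)$ and their derivatives in $s$ are nonnegative, and $\sum_\ell\hat T_\ell(1;s)=T(s,u)$. In the expression

$$\mu=\alpha(\hat T_0+\hat T_2)+\frac\pi2\Gamma_1(\hat T_1+\hat T_{-1}),$$

each $\hat T_\ell$ has total coefficient at most $\pi/4$. For $k\ge5$ this holds because the four indices are distinct. For $k=3$ the indices $2$ and $-1$ coincide, but $\alpha_3+0.06\pi<\pi/4$. Consequently

$$\mu'(s)\le\frac\pi4\cdot0.1+\frac\pi2\cdot0.01\cdot1.4<0.101.$$

The quantity (14) is thus at most $0.101\,\delta\le0.31/k^2$. Apply Lemma 2 with $m=k$, $\rho=0$, $\eta=0.31/k^2$ and $\varepsilon=1/(50k^2)$. □

As an application, consider MAX-3-CUT on a graph with real edge weights $w_{rs}$ of either sign. If $\Lambda$ is the weighted Laplacian, the tripartition encoded by $z\in\Omega_3^n$ has weight

$$\frac13\sum_{\{r,s\}}w_{rs}|z_r-z_s|^2=\frac13\,z^H\Lambda z.$$

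Since $\Lambda$ is real and $27/(16\pi)>0.5371$, Theorem 2(b) gives the following.

**Corollary 1** *MAX-3-CUT with signed weights has a randomized polynomial-time algorithm with differential ratio $0.537$. In particular, this algorithm is a $0.537$-approximation whenever no tripartition has negative weight.*

The corresponding result in [17] assumes $\Lambda\succeq0$, which is strictly stronger. For example, on a triangle with $w_{13}=w_{23}=1$ and $w_{12}=-1$, every partition has nonnegative weight, but the Laplacian form equals $-2$ at $(1,-1,0)$. Under the Unique Games Conjecture, Khot and Naor [14] showed that $27/(16\pi)$ cannot be improved even when $\Lambda\succeq0$.

## 5 Conclusion

For every even $k\ge4$, the ratio $\alpha_k$ of So, Zhang and Ye holds for all Hermitian forms that are nonnegative on the feasible set. Unless NP = RP, it is the best differential ratio achievable in polynomial time. For odd $k$, the supremum of the achievable ratios lies between $\alpha_k-1/(3k^2)$ and $\alpha_k$ under the same assumption.

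Two questions remain. The first is whether the loss for odd $k$ can be removed. By the proof of Theorem 2, it would suffice to show that $c(Z)+s_0J\in\mathcal C_k$ for some $s_0\ge0$, which we have proved only for $k=3$ and real $Z$. The second is whether, for general $k$, rounding a single optimal solution of the standard relaxation gives the same guarantees as the iteration used here.
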